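\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}

\title{An $L^p$ Analysis of Reinforcement Learning in High Dimensions:\\ Minimax Rates for Kernel and Neural Network Approximation}
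\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long, Han and E proved that fitted Q-iteration with kernels or two-layer neural networks has error $\tilde O(\kappa H^3|\bA|^{1/4}n^{-1/4})$ in every dimension. Here $H$ is the horizon, $\bA$ the action set, $n$ the number of samples per step, and $\kappa$ controls the $L^2$ norm of the density ratio between every policy and the data. Under their assumptions on rewards and transitions, we show that the minimax error is $\tilde\Theta(\min\{H,\kappa^{1/2}H^{7/4}|\bA|^{1/4}n^{-1/4}\})$, and that the data need only cover the policy with which one competes. More generally, for every $p>1$ we find the minimax error, jointly in $\kappa$, $H$, $|\bA|$ and $n$, when this single density ratio is bounded in $L^p$. The rate $n^{-1/4}$ persists exactly for $p\ge 4/3$, and the factor $H^{7/4}$ exactly for $p\ge 3/2$. One algorithm attains all these rates without knowing $p$ or $\kappa$.
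\end{abstract}

\section{Introduction}

Kernel methods and two-layer neural networks can be fitted to data with error bounds that are free of the input dimension. In reinforcement learning (RL) there is an additional obstacle: a value function is fitted under one distribution and used under another. Long, Han and E \cite{LHE} studied this problem when the rewards and transition densities have bounded norm in a reproducing kernel Hilbert space (RKHS) or in the Barron space. Given $n$ transitions per step from sampling distributions $\nu_h$, their regularized fitted Q-iteration has error
\begin{equation}\label{eq:old}
\tilde O\big(\kappa H^3|\bA|^{1/4}n^{-1/4}\big),
\end{equation}
provided that the density ratios of \emph{all} policies with respect to $\nu_h$ are bounded in $L^2$. They left open whether the dependence on $H$ and $|\bA|$ can be improved.

In this work we keep their two models and determine the optimal error under a much weaker condition on the data. Let $p\in(1,\infty]$ and $s=p/(p-1)$. Let $\pi$ be \emph{one} policy whose density ratios have average $L^p$ norm $\kappa$. The policy returned by our algorithm loses at most the following amount against $\pi$, up to logarithmic factors.
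\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c}
\text{range of }p&\text{error}\\ \hline
3/2\le p\le\infty& H^{7/4}\,\kappa^{s/4}\,(|\bA|/n)^{1/4}\\
4/3\le p\le 3/2& H^{1+s/4}\,\kappa^{s/4}\,(|\bA|/n)^{1/4}\\
1<p\le 4/3& H^{2}\,\kappa\,(|\bA|/n)^{1/s}
\end{array}
\]
Each entry, capped at $H$, is matched by a lower bound for every $n$. For $p=2$, the factor $\kappa H^3$ in \eqref{eq:old} becomes $\kappa^{1/2}H^{7/4}$. No dimension-free bound can be smaller, even if all policies are covered. These are statistical results. Unlike the method of \cite{LHE}, our algorithm takes a bound on the norms as input, and we do not claim that it runs in polynomial time.

The main step is to replace the $L^2$ estimate of the Bellman residual $e_h$ by a tail estimate at every scale. With values normalized to $[0,1]$, we pay an additive error $\gamma$ once, for all steps together, and obtain
\begin{equation}\label{eq:tail}
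\nu_h(e_h>t)\le\tilde O\Big(\frac{|\bA|}{n\,t^3(\gamma+t)}\Big).
\end{equation}
This is both a weak $L^4$ bound and a weak $L^3$ bound. The conjugate exponents $4/3$ and $3/2$ are the two thresholds in the table. Under partial coverage, \eqref{eq:tail} says nothing about the greedy policy. We therefore use convex duality to turn it into weights on the data that certify a large value. A pass of online learning over fresh data then turns the weights into a policy.

\textbf{Related Literature.} The closest work is \cite{LHE}; see \cite{LH1,LH2} for later developments. The error propagation arguments of \cite{XJ,DJL} save one factor $H$ in \eqref{eq:old}, but keep the coverage of all policies and the linear dependence on $\kappa$. Under partial coverage, pessimistic value iteration in an RKHS \cite{JYW} depends on the effective dimension of the kernel. Bellman-consistent pessimism \cite{XCJMA} pays for the complexity of a policy class. The methods of \cite{ZHHJL,ZRJ} need a class that contains a density ratio, and \cite{ZRJ} uses a single-policy $L^2$ coefficient like ours. Our bounds involve none of these three quantities. Bellman completeness alone does not permit learning under partial coverage \cite{LSW}, nor the variance-based saving in $H$ from offline data \cite{XX}, so we use more of the structure of the models in \cite{LHE}. For kernel regression with a known density ratio, the effective sample size $n/\kappa^2$ was identified in \cite{MPW}.

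Several ingredients come from earlier work. Value certificates built from weighted Bellman residuals appear in \cite{JH,ZW}. Testing only where two candidates disagree, and the resulting tail bounds at one scale, appear in \cite{ACK}. Our quadratic correction combines the total variance argument of \cite{AMK} with offset processes \cite{LRS}. The passage from Rademacher averages to uniform covers follows \cite{SST}. Averaging greedy responses to an online learner goes back to \cite{SS}, and the auxiliary learner in our analysis to \cite{NJLS}. Online learnability of neural networks was shown in \cite{RST}. Our version combines the experts of \cite{BPS}, chaining as in \cite{GG}, and the constraint reduction of \cite{CO}.

\textbf{Notation.} We write $[H]=\{1,\dots,H\}$, $a\vee b=\max\{a,b\}$ and $\cK_b y=\min\{y\vee0,b\}$. The point mass at $z$ is $\delta_z$, and $\xi_1,\xi_2,\dots$ are independent uniform signs. The letter $C$ stands for absolute constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms and the norm bounds in Assumptions \ref{as:rkhs} and \ref{as:barron}. Functions, suprema and selections are taken to be measurable.

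\section{Background}

We describe the data and the notion of coverage, and then recall the two models of \cite{LHE}.

\subsection{Markov Decision Processes}

Consider an episodic Markov decision process (MDP) with states $\bS\subset\bR^d$, a finite action set $\bA$, transitions $\bP_h$, rewards $r_h:\bS\times\bA\to[0,1]$ for $h\in[H]$, and initial distribution $\mu$. Policies are Markov and may be randomized. Under a policy $\pi$, let $\mu_h^\pi$ be the law of the state-action pair at step $h$, and let $J(\pi)$ be the expected total reward. We divide the value functions, but not $J$, by $H$:
\[
\cT_hV=\frac{r_h}H+\bP_hV,\qquad Q_h^\pi=\cT_hV_{h+1}^\pi,\qquad V_h^\pi(x)=\sum_a\pi_h(a|x)Q_h^\pi(x,a),\qquad V^\pi_{H+1}=0.
\]
Here $\bP_hV(z)=\int V\,\rmd\bP_h(\cdot|z)$. Thus $0\le Q_h^\pi\le1$.

A \emph{record} is a tuple $X=(x_0',(z_h,r_h(z_h),x_h')_{h\in[H]})$ in which $x_0'\sim\mu$, the state-action pair $z_h$ has law $\nu_h$, and $x_h'$ has law $\bP_h(\cdot|z_h)$ given $z_h$. The steps within a record may be dependent. We observe $2n$ i.i.d.\ records. This includes trajectory data. It also includes the simulator of \cite{LHE}, where $\mu$ is the state marginal of $\nu_1$ and $x_0'$ is the state in $z_1$.

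For $p\in(1,\infty]$, with conjugate exponent $s\in[1,\infty)$, define
\begin{equation}\label{eq:rate}
\kappa_p(\pi)=\frac1H\sum_{h=1}^H\Big\|\frac{\rmd\mu_h^\pi}{\rmd\nu_h}\Big\|_{L^p(\nu_h)},\qquad
\cR_p(\kappa,u)=\min\Big\{1,\big(H^{s\vee3}\kappa^su\big)^{1/(s\vee4)}\Big\}.
\end{equation}
We have $\kappa_p(\pi)\ge1$, and we set $\kappa_p(\pi)=\infty$ if a density does not exist. The entries of the table, capped at $H$, are $H\cR_p(\kappa,|\bA|/n)$.

In both models, there are probability measures $\rho_{h,a}$, unknown to the learner, such that
\[
\bP_h(\rmd x'|x,a)=\mathsf p_h(x,a,x')\,\rho_{h,a}(\rmd x').
\]

\subsection{The Kernel Model}

Let $\mathcal H_k$ be the RKHS of a continuous positive definite kernel $k$ on $\bS$.

\begin{assu}[RKHS]\label{as:rkhs}
The constant $K_x=\sup_xk(x,x)$ is finite, and for all $h,a,x'$,
\[
\|r_h(\cdot,a)\|_{\mathcal H_k}\le K_r,\qquad \|\mathsf p_h(\cdot,a,x')\|_{\mathcal H_k}\le K_{\bP}.
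\]
\end{assu}

\subsection{The Two-layer Neural Network Model}

Let $\bS$ be a subset of the unit sphere $\mathbb S^{d-1}$, and let $\sigma(y)=y\vee0$. The Barron norm $\|f\|_{\mathcal B}$ is the least total variation of a signed measure $m$ on $\mathbb S^{d-1}$ with $f(x)=\int\sigma(\omega\cdot x)\,m(\rmd\omega)$ on $\bS$.

\begin{assu}[Barron]\label{as:barron}
For all $h,a,x'$, we have $\|r_h(\cdot,a)\|_{\mathcal B}\le B_r$ and $\|\mathsf p_h(\cdot,a,x')\|_{\mathcal B}\le B_{\bP}$.
\end{assu}

\begin{rem}
In \cite{LHE} the state space of this model is the whole sphere, a case that we include. There, averaging $\int\mathsf p_h\,\rmd\rho_{h,a}=1$ over a uniform $x$ forces $B_\bP\ge\sqrt d$. Allowing subsets lets $B_\bP$ stay bounded as $d$ grows.
\end{rem}

\section{Multiscale Value Certificates and Main Results}

We first give the algorithm and its error bound for an abstract function class. We then specialize to the two models.

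\subsection{A General Framework}

A \emph{signed sample} is an ordered list of four weighted points, written $g=\sum_{l=1}^4c_l\delta_{z_l}$. Shorter lists are padded with zero coefficients. Put $g(f)=\sum_lc_lf(z_l)$ and $|g|=\sum_l|c_l|$.

\begin{defn}\label{def:learn}
Let $M\ge1$. A function class $\cF$ is \emph{$M$-learnable} if there are a class $\cG\supset\cF$ and a rule, mapping finite sequences of signed samples to $\cG$, with the following properties.
\begin{enumerate}[(a)]
\item For all $m\ge1$ and all points $z_1,\dots,z_m$, we have $\EE\sup_{f\in\cG}|\sum_i\xi_if(z_i)|\le M\sqrt m$.
\item For all $m\le n$, all $g^1,\dots,g^m$ and all $f\in\cF$, the outputs $q^k$ of the rule on $g^1,\dots,g^{k-1}$ satisfy
\[
\sum_{k=1}^m g^k(q^k-f)\le M\Big(1+\sum_{k=1}^m|g^k|^2\Big).
\]
\end{enumerate}
\end{defn}

Both conditions involve finitely many points at a time, and they are preserved by taking convex hulls and pointwise closures. Subclasses of $\cF$ are $M$-learnable, and $R\cF$ is $RM$-learnable for $R\ge1$. We also use the following constructions.

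\begin{lem}\label{lem:learn}
\begin{enumerate}[(i)]
\item If $\phi$ maps into the unit ball of a Hilbert space, then $\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$ is $1$-learnable.
\item If $\cF$ is $M$-learnable on $\bS$, then $\{f:f(\cdot,a)\in\cF\text{ for all }a\}$ is $M\sqrt{|\bA|}$-learnable.
\item If $\cF$ is $M$-learnable with values in $[0,2]$, then it is $2M$-learnable with a convex class $\cG$ with values in $[0,2]$.
\item If $\cF$ is $M$-learnable and $\psi:\bR\to[-1,1]$ is $1$-Lipschitz with $\psi(0)=0$, then $\{\pm\psi\circ f:f\in\cF\}$ is $CM\ln^{3/2}(3n)$-learnable.
\end{enumerate}
\end{lem}

\begin{assu}[General]\label{as:general}
We are given a number $\epsilon_f\ge0$ and an $M$-learnable class $\cF$ of functions $\bS\times\bA\to[0,3]$. For each $h$ and each $V:\bS\to[0,2]$, some $f\in\cF$ satisfies $\|\cT_hV-f\|_\infty\le\epsilon_f$.
\end{assu}

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, and set
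\[
L=\ln(3nH|\bA|/\delta),\qquad D=C_0M^2L^7,\qquad \tau=(nH)^{-1}\vee2^{11}\epsilon_f .
\]
We assume $D\le n$ and $\tau\le1$, since otherwise every policy satisfies the bound below. Let $\mathbb T$ and $\Gamma$ be the sets of integer powers of two in $[\tau,1]$ and in $[2^{-9}/n,2^{-9}]$. For each $\gamma\in\Gamma$ we define three objects.

\emph{Critics.} Let
\[
\varphi_\gamma(y)=\bar y+16\gamma(2\bar y-\bar y^2),\qquad \bar y=\cK_1y .
\]
This function is $2$-Lipschitz with values in $[0,2]$. By Lemma \ref{lem:learn}(iv) and (iii), the class $\varphi_\gamma\circ\cF$ is $CML^{3/2}$-learnable by a rule whose outputs lie in a convex class $\cQ_\gamma$ with values in $[0,2]$. For $q=(q_1,\dots,q_H)\in\cQ_\gamma^H$, with $q_{H+1}=0$, define the following function of a record:
\[
\Delta_h(q)=r_h(z_h)/H+\max_aq_{h+1}(x_h',a)-q_h(z_h)\in[-2,3].
\]

\emph{Weights.} A \emph{test} is a pair $(t,\chi)$ with
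\begin{equation}\label{eq:test}
t\in\mathbb T,\qquad \chi=\big[\cK_1(2e/t-1)\big]^2,\qquad e\in\cF-\cQ_\gamma .
\end{equation}
Thus $\chi=1$ where $e\ge t$ and $\chi=0$ where $e\le t/2$. Let $\hE$ denote the average over the first $n$ records. The \emph{price} of the test at step $h$ is
\[
\Omega_h(t,\chi)=\frac t{20}\,\hE\chi(z_h)+b_t,\qquad b_t=\frac{D}{n\,t^2(\gamma+t)} .
\]
A \emph{weight} is a finite formal combination $w_h=\sum_i\alpha_i\chi_i$ of tests $(t_i,\chi_i)$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le n$. Its price is $\Omega_h(w_h)=\sum_i\alpha_i\Omega_h(t_i,\chi_i)$.

\emph{Objective.} For weights $w=(w_1,\dots,w_H)$, let
\[
\widehat\Phi_\gamma(q,w)=\hE\Big[\max_aq_1(x_0',a)+\sum_{h=1}^Hw_h(z_h)\big(\Delta_h(q)+2\gamma\Delta_h(q)^2\big)\Big]-\sum_{h=1}^H\Omega_h(w_h)-16\gamma .
\]

\begin{algorithm}[ht]
\caption{Multiscale Value Certification and Policy Extraction}\label{alg}
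\textbf{Input:} $\cF$, $M$, $\epsilon_f$, $\delta$ and two batches of $n$ records.
\begin{enumerate}[1.]
\item Using the first batch, choose $\gamma\in\Gamma$ and $w$ that maximize $\inf_{q\in\cQ_\gamma^H}\widehat\Phi_\gamma(q,w)$ up to $1/n$. Set
\[
\Omega_0=\sqrt{D/n},\qquad\Omega_h=\Omega_h(w_h),\qquad\Sigma_h=n(\Omega_{h-1}+\Omega_h)/\sqrt D .
\]
\item Start $H$ copies of the rule for $\varphi_\gamma\circ\cF$. For $k=1,\dots,n$:
\begin{enumerate}[(a)]
\item Let $q_h^k$ be the output of copy $h$. Let $\pi_h^k(x)$ be the first maximizer of $q_h^k(x,\cdot)$.
\item On record $k$ of the second batch, compute $c_0=1$ and $c_h=w_h(z_h)(1+8\gamma\Delta_h(q^k))$.
\item Feed copy $h$ the signed sample below, taken to be zero if $\Sigma_h=0$:
\[
g_h^k=\Sigma_h^{-1}\big(c_{h-1}\delta_{(x'_{h-1},\,\pi_h^k(x'_{h-1}))}-c_h\delta_{z_h}\big).
\]
\end{enumerate}
\end{enumerate}
\textbf{Output:} the policy $\hat\pi_h(a|x)=\frac1n\#\{k:\pi_h^k(x)=a\}$.
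\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumption \ref{as:general}, with probability at least $1-\delta$ the output of Algorithm \ref{alg} satisfies
\[
J(\pi)-J(\hat\pi)\le CLH\,\cR_p\big(\kappa_p(\pi),D/n\big)+CH^2\epsilon_f
\]
simultaneously for all policies $\pi$ and all $p\in(1,\infty]$.
\end{thm}

\begin{rem}
The theorem places no condition on the $\nu_h$, and the algorithm does not need to know them. As an abstract hypothesis, Assumption \ref{as:general} asks more than its counterpart in \cite{LHE}. It concerns all bounded $V$, measures $\epsilon_f$ uniformly, and requires an online rule. Our improvement is for the kernel and Barron models, where the next two propositions show that it costs no additional assumption on the MDP.
\end{rem}

\subsection{RKHS Setting}

Let $\cF$ consist of all $f:\bS\times\bA\to[0,3]$ with $\max_a\|f(\cdot,a)\|_{\mathcal H_k}\le K_r/H+2K_\bP$.

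\begin{prop}\label{prop:rkhs}
Assumption \ref{as:rkhs} implies Assumption \ref{as:general} with
\[
\epsilon_f=0,\qquad M=\sqrt{|\bA|K_x}\,(K_r/H+2K_\bP).
\]
\end{prop}

Hence $D=\tilde O(|\bA|)$, and Theorem \ref{thm:main} gives the table in the introduction. In particular,
\begin{equation}\label{eq:new}
J(\pi)-J(\hat\pi)\le\tilde O\big(\kappa_2(\pi)^{1/2}H^{7/4}|\bA|^{1/4}n^{-1/4}\big).
\end{equation}

\begin{rem}
Let $\kappa^{(h)}=\sup_\pi\|\rmd\mu_h^\pi/\rmd\nu_h\|_{L^2(\nu_h)}$. The coefficient in \eqref{eq:old} is $\kappa=H^{-2}\sum_hh\kappa^{(h)}$. (In \cite{LHE} the first action is drawn from $\nu_1$. We count its coverage too, as any guarantee for $J$ must.) Since $\sum_hh\kappa^{(h)}\ge(H^2/2)\vee\sum_h\kappa^{(h)}$, every policy satisfies
\[
\kappa_2(\pi)^{1/2}H^{7/4}\le\sqrt2\,H^{-3/4}\cdot\kappa H^3 .
\]
If the $\kappa^{(h)}$ are comparable, the gain is of order at least $\kappa^{1/2}H^{5/4}$. The norm bounds enter \eqref{eq:old} and \eqref{eq:new} through the same factor.
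\end{rem}

\subsection{Barron Space Setting}

Let $\cF$ consist of all $f:\bS\times\bA\to[0,3]$ with $\max_a\|f(\cdot,a)\|_{\mathcal B}\le B_r/H+2B_\bP$.

\begin{prop}\label{prop:barron}
Assumption \ref{as:barron} implies Assumption \ref{as:general} with
\[
\epsilon_f=0,\qquad M=C\sqrt{|\bA|}\,(B_r/H+2B_\bP)\ln^{3/2}(3n).
\]
\end{prop}

The table and \eqref{eq:new} therefore hold in this model as well. In both models the critics are formed from kernel expansions or neurons by sums, truncations and the map $\varphi_\gamma$. They need not belong to $\cF$.

\section{Proofs of the Upper Bounds}

We use four standard facts.
\begin{enumerate}[(F1)]
\item Composition with a $1$-Lipschitz function that vanishes at $0$ at most doubles the left side of Definition \ref{def:learn}(a) \cite[Theorem 4.12]{LT}.
\item Suppose the losses of $N$ experts in round $k$ lie in an interval of length $l_k$. Exponential weights with rate $\eta$ has regret at most $\eta^{-1}\ln N+\frac\eta8\sum_kl_k^2$ \cite[Section 2.2]{CL}.
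\item Suppose a class with values in $[0,3]$ has fat-shattering dimension $d_0$ at scale $\epsilon/4$, where $\epsilon\le1$. On any $m$ points it has an $\epsilon$-cover in the maximum norm of log-cardinality at most $C(1+d_0)\ln^2(3m/\epsilon)$ \cite[Chapter 12]{AB}.
\item Let $T\subset\bR^n$ lie in the centered Euclidean ball of radius $R$, with covering numbers $N(T,\epsilon)$, and let $\alpha>0$. With probability at least $1-\delta'$,
\[
\sup_{v\in T}\Big|\sum_i\xi_iv_i\Big|\le C\Big(\alpha\sqrt n+\int_\alpha^{R\vee\alpha}\sqrt{\ln 2N(T,\epsilon)}\,\rmd\epsilon+R\sqrt{\ln(1/\delta')}\Big).
\]
This combines Dudley's bound \cite{SST} with concentration for convex Lipschitz functions \cite[Theorem 6.10]{BLM}.
\end{enumerate}
We also use the following consequence of the Markov and Jensen inequalities. If $Z$ is at most a conditional expectation of $Z'$, if $Z'\le B$, and if $a,B\ge0$, then
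\begin{equation}\label{eq:transfer}
\Pr(Z>a+1)\le\EE(Z-a)_+\le\EE(Z'-a)_+\le B\Pr(Z'>a).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We first establish uniform deviation bounds. We then show that the first stage finds a certificate of large value, and finally that $\hat\pi$ earns this value.

\begin{lem}\label{lem:offset}
Let $X_1,\dots,X_n$ be i.i.d., and let $\Theta$ be a class of maps from the sample space to $\bR^2$. Let $\Lambda\ge1$. Suppose that, on any $n$ points and for each $\epsilon\in[1/n,1]$, the class $\Theta$ is a union of at most $\exp(\Lambda/\epsilon^2)$ sets of diameter at most $\epsilon$ in the maximum norm. Let $F_\theta,U_\theta$ be functions that satisfy, at each point,
\[
0\le U_\theta\le10,\qquad|F_\theta|\le2\sqrt{U_\theta},\qquad|F_\theta-F_{\theta'}|\le4|\theta-\theta'|_\infty\big(\sqrt{U_\theta}+\sqrt{U_{\theta'}}\big).
\]
For each $\lambda,\delta'\in(0,1]$, with probability at least $1-\delta'$ every $\theta\in\Theta$ satisfies
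\[
|(\hE-\EE)F_\theta|\le\lambda(\hE+\EE)U_\theta+\frac{C\Lambda\ln^2(3n/\delta')}{\lambda n}.
\]
\end{lem}

\begin{proof}
Fix the sample and put $\ell=\ln(3n/\delta')$. The vectors $(F_\theta(X_i))_i$ with $\sum_iU_\theta(X_i)\le\varrho^2$ have norm at most $2\varrho$. For $\epsilon\in[1/n,1]$ they have a Euclidean $8\varrho\epsilon$-cover of log-cardinality at most $\Lambda/\epsilon^2$. Apply (F4) with $\alpha=8\varrho/n$ for each $\varrho^2\in\{1,2,4,\dots\}$ up to $20n$. Outside an event of probability $\delta'/(26n)$ over the signs, every $\theta$ satisfies
\[
\Big|\sum_i\xi_iF_\theta(X_i)\Big|\le C\ell\sqrt{\Lambda\Big(1+\sum_iU_\theta(X_i)\Big)}\le\lambda\sum_iU_\theta(X_i)+a,\qquad a=\frac{C\Lambda\ell^2}{\lambda}.
\]
Take an independent copy $(X_i')$ of the sample, and let
\[
Z'=\sup_\theta\Big\{\Big|\sum_i\big(F_\theta(X_i)-F_\theta(X_i')\big)\Big|-\lambda\sum_i\big(U_\theta(X_i)+U_\theta(X_i')\big)\Big\}\le13n .
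\]
Randomly exchanging $X_i$ and $X_i'$ inserts signs in the first sum and leaves the second unchanged. Hence $\Pr(Z'>2a)\le\delta'/(13n)$. Now apply \eqref{eq:transfer} to
\[
Z=n\sup_\theta\big\{|(\hE-\EE)F_\theta|-\lambda(\hE+\EE)U_\theta\big\}\le\EE[Z'\,|\,X_1,\dots,X_n].\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Step 1: deviations on the first batch.}
We claim that the following hold with probability at least $1-\delta/2$, for all $\gamma\in\Gamma$, $h\in[H]$, tests $(t,\chi)$, $q\in\cQ_\gamma^H$ and $j\in\{1,3\}$. Here $\chi=\chi(z_h)$ and $\Delta=\Delta_h(q)$.
\begin{gather}
|(\hE-\EE)\max_aq_1(x_0',a)|\le\Omega_0/2,\label{eq:E0}\\
\EE\chi\le2\hE\chi+b_t,\qquad\hE\chi\le2\EE\chi+b_t,\label{eq:E1}\\
|(\hE-\EE)[\chi(\Delta+j\gamma\Delta^2)]|\le\gamma(\hE+\EE)[\chi\Delta^2]+\tfrac12\Omega_h(t,\chi).\label{eq:E2}
\end{gather}

Both $\cF$ and $\cQ_\gamma$ satisfy Definition \ref{def:learn}(a) with constant $M'=CML^{3/2}$. If such a class shatters $m$ points at scale $\epsilon$, then $m\epsilon\le M'\sqrt m$. Its fat-shattering dimension is therefore at most $M'^2/\epsilon^2$.

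Fix $\gamma,h,t$, and let $\theta=(\sqrt\chi,\Delta/t)$. This pair is a $C/t$-Lipschitz function of at most four members of $\cF\cup\cQ_\gamma$, each evaluated at no more than $n|\bA|$ points on the sample. By (F3), the covering hypothesis of Lemma \ref{lem:offset} holds with $\Lambda=CM^2L^5/t^2$. We apply the lemma at most $CHL^2$ times and take a union bound. Its remainder term is then at most
\[
\frac{\eta D}{\lambda nt^2},\qquad\text{where $\eta=C/C_0$ is as small as we wish.}
\]

For \eqref{eq:E1}, take $F=U=\chi$ and $\lambda=1/3$, and use $D/(nt^2)\le2b_t$. For \eqref{eq:E0}, take instead $F=\max_aq_1(x'_0,a)$, $\theta=(F,0)$, $U=1$ and $\lambda=\Omega_0/8$. The remainder is as above with $t=1$.

For \eqref{eq:E2}, take $F=\chi y$ with $y=\Delta+j\gamma\Delta^2$, and $U=\chi(\Delta^2+t^2)$. We have $|y|\le2|\Delta|$, and $y$ is $2$-Lipschitz in $\Delta$. The hypotheses of the lemma then follow from
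\[
\chi y-\chi'y'=(\sqrt\chi-\sqrt{\chi'})(\sqrt\chi\,y+\sqrt{\chi'}\,y')+\sqrt{\chi\chi'}\,(y-y').
\]
Choose $\lambda=\gamma+t/4000$. The remainder is at most $4000\eta b_t\le b_t/4$. Since $\gamma\le2^{-9}$, we have $\lambda U\le\gamma\chi\Delta^2+t\chi/200$. Finally, \eqref{eq:E1} gives $(\hE+\EE)\chi\le3\hE\chi+b_t$. These estimates prove \eqref{eq:E2}.

From now on we fix a first batch on which the claim holds. The cases $j=1$ and $j=3$ of \eqref{eq:E2} give
\begin{equation}\label{eq:sandwich}
\EE[\chi\Delta]-\tfrac12\Omega_h(t,\chi)\le\hE[\chi(\Delta+2\gamma\Delta^2)]\le\EE[\chi(\Delta+4\gamma\Delta^2)]+\tfrac12\Omega_h(t,\chi).
\end{equation}

\medskip\noindent\textbf{Step 2: a good certificate exists.}
Fix $\pi$ and $p$. Put $\kappa=\kappa_p(\pi)$, $u=D/n$ and $\cR=\cR_p(\kappa,u)$. The theorem is trivial if $\cR>2^{-9}$, so assume the contrary. Since $\cR\ge u^{1/4}\ge\Omega_0\vee n^{-1}$, some $\gamma\in\Gamma$ lies in $[\cR,2\cR]$. We show that for this $\gamma$,
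\begin{equation}\label{eq:exists}
\sup_w\inf_q\widehat\Phi_\gamma(q,w)\ge J(\pi)/H-CL\cR-CH\epsilon_f .
\end{equation}

The objective depends on $q$ through finitely many values, and on $w$ through finitely many values and prices. These two vectors range over bounded convex sets, and the objective is continuous on their closures. It is affine in the second vector. It is convex in the first, because $w_h\ge0$, the map $q\mapsto\Delta_h(q)$ is convex, and $y+2\gamma y^2$ is convex and increasing on $[-2,3]$. By the minimax theorem, it suffices to find a suitable $w$ for each $q$.

Fix $q$ and let $v_h=\max_aq_h(\cdot,a)$. Choose $f_h\in\cF$ within $\epsilon_f$ of $\cT_hv_{h+1}$, and put $e_h=f_h-q_h$. Then $|\EE[\Delta_h(q)|z_h]-e_h(z_h)|\le\epsilon_f$. There are two cases.

\emph{Case 1: $\nu_h(e_h>t)>9b_t/t$ for some $h$ and some $t\in\mathbb T$.} Let $\chi$ be given by \eqref{eq:test} with $e=e_h$. Then $t\,\EE\chi>9b_t$ and $\EE[\chi\Delta]\ge(t/2-\epsilon_f)\EE\chi\ge0.49\,t\,\EE\chi$. By \eqref{eq:E1}, we also have $\frac32\Omega_h(t,\chi)\le0.15\,t\,\EE\chi+1.6\,b_t$. Thus \eqref{eq:sandwich} gives
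\[
\hE[\chi(\Delta+2\gamma\Delta^2)]-\Omega_h(t,\chi)\ge0.34\,t\,\EE\chi-1.6\,b_t\ge b_t .
\]
Take $w_h=n\chi$ and let the other weights vanish. Since $nb_t\ge D/2\ge1$, we get $\widehat\Phi_\gamma(q,w)\ge1-16\gamma$. This suffices, because $J(\pi)\le H$.

\emph{Case 2: $\nu_h(e_h>t)\le9b_t/t$ for all $h$ and all $t\in\mathbb T$.} Take $w=0$. By \eqref{eq:E0},
\begin{equation}\label{eq:zero}
\widehat\Phi_\gamma(q,0)\ge\EE_\mu v_1-\Omega_0/2-16\gamma .
\end{equation}
Telescoping along $\pi$ and using $q_h\le v_h$ gives
\[
J(\pi)/H-\EE_\mu v_1=\sum_h\EE_{\mu_h^\pi}[\cT_hv_{h+1}-v_h]\le H\epsilon_f+\sum_h\EE_{\mu_h^\pi}e_h .
\]
Since $e_h\le3$, we have $e_h\le2\tau+3\sum_{t\in\mathbb T}t\,\one\{e_h>t\}$. H\"older's inequality and $\gamma\ge\cR$ yield
\[
\sum_h\EE_{\mu_h^\pi}e_h\le2H\tau+3\sum_{t\in\mathbb T}G_t,\qquad G_t=Ht\min\Big\{1,\Big(\frac{9\kappa^su}{t^3(\cR+t)}\Big)^{1/s}\Big\}.
\]
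In each of the three ranges, $G_t\le3\cR$:
\begin{itemize}
\item If $s\le3$, use $\min\{1,y^{1/s}\}\le y^{1/3}$ to get $G_t\le(9H^3\kappa^su/\cR)^{1/3}=9^{1/3}\cR$.
\item If $3\le s\le4$, use $\cR+t\ge\cR^{4-s}t^{s-3}$ to get $G_t\le(9H^s\kappa^su/\cR^{4-s})^{1/s}=9^{1/s}\cR$.
\item If $s\ge4$, use $t^3(\cR+t)\ge t^s$ to get $G_t\le H\kappa(9u)^{1/s}=9^{1/s}\cR$.
\end{itemize}
Finally, $|\mathbb T|\le CL$ and $H\tau\le n^{-1}+2^{11}H\epsilon_f$. Together with \eqref{eq:zero}, this proves \eqref{eq:exists}.

\medskip\noindent\textbf{Step 3: regret on the second batch.}
Now let $\gamma$ and $w$ be those chosen by the algorithm, and put $w_0\equiv1$. By \eqref{eq:E1}, each test satisfies
\[
\sqrt{\frac Dn\,\EE\chi^2}\le\frac12\Big(t\,\EE\chi+\frac D{nt}\Big)\le20\,\Omega_h(t,\chi),\qquad
\EE\chi\le\frac{40}\tau\Omega_h(t,\chi).
\]
Also $\Omega_h(t,\chi)\ge D/(2n)$. Summing over the tests in $w_h$ gives
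\begin{equation}\label{eq:moments}
\|w_h\|_{L^2(\nu_h)}\le20\sqrt{n/D}\,\Omega_h,\qquad\|w_h\|_\infty\le2n\Omega_h/D,\qquad\EE w_h\le40\,\Omega_h/\tau .
\end{equation}
The first two bounds also hold for $h=0$.

For a fresh record, write $z_{h-1}'=(x_{h-1}',\pi_h^k(x_{h-1}'))$. With $\ell(y)=y+4\gamma y^2$ and $q_{H+1}=0$, define
\[
\Psi_k(q)=\EE\Big[q_1(z_0')+\sum_{h=1}^Hw_h(z_h)\,\ell\big(r_h(z_h)/H+q_{h+1}(z_h')-q_h(z_h)\big)\Big],
\]
where the expectation is over the fresh record only. We claim that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:regret}
\frac1n\sum_{k=1}^n\big(\Psi_k(q^k)-\Psi_k(q)\big)\le\frac14\sum_{h=0}^H\Omega_h\qquad\text{for all }q\in(\varphi_\gamma\circ\cF)^H .
\end{equation}

Let $\tilde g_h^k$ be computed like $g_h^k$, with the same $q^k$, from an independent copy of record $k$. Let $\tilde\EE$ denote expectation over these copies. Since $\ell$ is convex,
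\begin{equation}\label{eq:linearize}
\Psi_k(q^k)-\Psi_k(q)\le\sum_h\Sigma_h\,\tilde\EE\,\tilde g_h^k(q_h^k-q_h).
\end{equation}
If $\Sigma_h=0$, then $w_{h-1}=w_h=0$ and $q_h$ does not appear in $\Psi_k$. So fix $h$ with $\Sigma_h>0$ and drop it from the notation. Put $\delta'=\delta/(48nH)$.

We have $|g^k|\le2(w_{h-1}+w_h)/\Sigma_h$, with the weights evaluated on record $k$. These upper bounds are i.i.d. By \eqref{eq:moments}, they are at most $4/\sqrt D$ and have second moment at most $1600/n$. The Chernoff bound gives
\[
\sum_k|g^k|^2\le3200+\frac{16}{D}\ln(1/\delta')\le C
\]
with probability at least $1-\delta'$. The same holds for $\tilde g^k$.

Run one more copy of the rule on the signed samples $\tilde g^k-g^k$, which have four atoms, and call its outputs $u^k$. For $f\in\varphi_\gamma\circ\cF$,
\[
\sum_k\tilde g^k(q^k-f)=\sum_kg^k(q^k-f)+\sum_k(\tilde g^k-g^k)(u^k-f)+\sum_kY_k,
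\]
where $Y_k=(\tilde g^k-g^k)(q^k-u^k)$. On the two events above, Definition \ref{def:learn}(b) bounds the first two sums on the right by $CML^{3/2}$, uniformly in $f$.

Given the earlier records and copies, $Y_k$ is symmetric. Since $\cosh y\le e^{y^2/2}$, it follows that $\EE\exp(\sum_kY_k-\frac12\sum_kY_k^2)\le1$. Also $|Y_k|\le2(|g^k|+|\tilde g^k|)$. Outside one more event of probability $\delta'$, we therefore have $\sum_kY_k\le C+\ln(1/\delta')$.

Thus $Z'=\sup_f\sum_k\tilde g^k(q^k-f)$ is at most $CML^{3/2}$ with probability at least $1-3\delta'$, and it never exceeds $8n$. By \eqref{eq:transfer}, $\tilde\EE Z'\le CML^{3/2}$ with probability at least $1-\delta/(2H)$. Take a union bound over $h$ and use \eqref{eq:linearize}. The left side of \eqref{eq:regret} is then at most
\[
CML^{3/2}D^{-1/2}\sum_{h=1}^H(\Omega_{h-1}+\Omega_h).
\]
This proves \eqref{eq:regret} when $C_0$ is large.

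\medskip\noindent\textbf{Step 4: the output earns the certified value.}
Let $q_h^*=\varphi_\gamma\circ Q_h^{\hat\pi}$ and $\beta=16\gamma$. Each term of $\Psi_k(q^*)$ involves $\pi^k$ at no more than one step. Averaging over $k$ therefore amounts to drawing the action in $z_h'$ from $\hat\pi_{h+1}(\cdot|x_h')$.

With this choice of $z_h'$, condition on $z_h$ and put
\[
r=r_h(z_h)/H,\qquad y=Q_h^{\hat\pi}(z_h),\qquad Y=Q_{h+1}^{\hat\pi}(z_h'),\qquad W=Y-y,
\]
where $Y=0$ if $h=H$. The Bellman equation gives $\EE W=-r\le0$. The argument of $\ell$ is
\[
\Delta^*=r+\varphi_\gamma(Y)-\varphi_\gamma(y)=(W-\EE W)+\beta W(2-Y-y).
\]
Since $y,Y\in[0,1]$,
\[
\EE\Delta^*=\beta\,\EE[2(1-y)W-W^2]\le-\beta\,\EE W^2,\qquad\EE(\Delta^*)^2\le(1+2\beta)^2\EE W^2\le4\,\EE W^2 .
\]
Hence $\EE[\ell(\Delta^*)|z_h]\le0$. As $w_h\ge0$ and $\varphi_\gamma(y)\le y+16\gamma$ on $[0,1]$, we conclude that
\begin{equation}\label{eq:super}
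\frac1n\sum_k\Psi_k(q^*)\le J(\hat\pi)/H+16\gamma .
\end{equation}

By Assumption \ref{as:general}, some $q\in(\varphi_\gamma\circ\cF)^H$ is uniformly within $2\epsilon_f$ of $q^*$. The function $\ell$ is $2$-Lipschitz on $[-2,3]$. So \eqref{eq:moments} and $\tau\ge2^{11}\epsilon_f$ give
\begin{equation}\label{eq:approx}
\Psi_k(q)-\Psi_k(q^*)\le2\epsilon_f+8\epsilon_f\sum_{h=1}^H\EE w_h\le2\epsilon_f+\frac14\sum_{h=1}^H\Omega_h .
\end{equation}
Because $\pi^k$ is greedy for $q^k$, the arguments of $\ell$ in $\Psi_k(q^k)$ are the $\Delta_h(q^k)$. By \eqref{eq:E0} and the right inequality in \eqref{eq:sandwich},
\begin{equation}\label{eq:valid}
\Psi_k(q^k)\ge\widehat\Phi_\gamma(q^k,w)+16\gamma+\frac12\sum_{h=1}^H\Omega_h-\frac12\Omega_0 .
\end{equation}
Combining \eqref{eq:regret}, \eqref{eq:super}, \eqref{eq:approx} and \eqref{eq:valid} yields
\[
J(\hat\pi)/H\ge\inf_{q\in\cQ_\gamma^H}\widehat\Phi_\gamma(q,w)-\Omega_0-2\epsilon_f .
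\]
The algorithm maximizes this infimum over $\gamma$ and $w$ up to $1/n$, so \eqref{eq:exists} gives the stated bound. The events in Steps 1 and 3 do not depend on $\pi$ or $p$, which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:learn}}

(i) Take $\cG=\cF$. Condition (a) is the inequality $\EE\|\sum_i\xi_i\phi(z_i)\|\le\sqrt m$. For (b), use projected gradient descent. Let $\theta^1=0$, let $v^k=\sum_lc_l^k\phi(z_l^k)$, and let $\theta^{k+1}$ be the projection of $\theta^k-v^k$ onto the unit ball. Then $\|v^k\|\le|g^k|$ and
\[
2\langle v^k,\theta^k-\theta\rangle\le\|\theta^k-\theta\|^2-\|\theta^{k+1}-\theta\|^2+|g^k|^2 .
\]
Summing over $k$ gives (b).

(ii) If $m_a$ of the $m$ points carry action $a$, then $\sum_aM\sqrt{m_a}\le M\sqrt{|\bA|m}$, which gives (a). Let $g_a^k$ be the part of $g^k$ with action $a$. Run one copy of the rule per action, and feed it $\sqrt{|\bA|}\,g_a^k$. Its regret on the sequence $g_a^k$ is at most $M|\bA|^{-1/2}(1+|\bA|\sum_k|g_a^k|^2)$. Summing over $a$ gives (b).

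(iii) When the original rule proposes $\tilde q$, output $q=\cK_2\tilde q$. Before passing on the next signed sample, set to zero each coefficient $c_l$ with $c_l(\tilde q-q)(z_l)<0$. For such an atom, $c_l(q-f)(z_l)\le0$ because $0\le f\le2$. For every other atom, $c_l(q-f)(z_l)\le c_l(\tilde q-f)(z_l)$. This proves (b). The convex hull of $\cK_2\circ\cG$ satisfies (a) with constant $2M$, by (F1).

(iv) Put $\epsilon_j=2^{-j}$ and $I=\lceil\log_2(2n)\rceil$. For $j\in[I]$, a \emph{code of level $j$} marks at most $4M^2/\epsilon_j^2$ rounds in $[n]$ and assigns to each an index $l\in[4]$ and a sign. There are at most $(8n+1)^{4M^2/\epsilon_j^2}$ codes. Each code defines an expert, which runs the rule for $\cF$. After a marked round $k$ the expert feeds the rule $\pm\frac{\epsilon_j}{2M}\delta_{z_l^k}$, and after other rounds it feeds nothing. Level $0$ has one expert, which always outputs $0$.

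Given $f\in\cF$ and the sequence $(g^k)$, construct a code of level $j$ as follows. Mark round $k$ if the current output $u$ satisfies $|u-f|>\epsilon_j$ at an atom of $g^k$. Record that atom and the sign of $u-f$ there. If $m$ rounds are marked, then (b) gives
\[
\frac{m\epsilon_j^2}{2M}\le M\Big(1+\frac{m\epsilon_j^2}{4M^2}\Big).
\]
So $m\le4M^2/\epsilon_j^2$, and this is a code. Denote the outputs of its expert by $u_j^k$, and let $u_0^k=0$.

A \emph{link of level $j$} consists of a sign, an expert $u$ of level $j$ and an expert $u'$ of level $j-1$. It outputs $\pm(\psi\circ u-\psi\circ u')$, clipped to $[-3\epsilon_j,3\epsilon_j]$. The new rule runs exponential weights over the links of each level, with losses given by $g^k$ and rate $M\epsilon_j^{-2}\sqrt{\ln(3n)}$. It outputs the sum of the $I$ weighted averages. Put $G=\sum_k|g^k|^2$. By (F2), the regret at each level is at most $CM\sqrt{\ln(3n)}\,(1+G)$.

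It remains to compare $\psi\circ f$ with the sum of the links $(+,u_j,u_{j-1})$; the other sign is symmetric. Let $j$ be the lowest level at which round $k$ is marked. At the atoms of $g^k$, we have $|\psi\circ u_i^k-\psi\circ f|\le\epsilon_i$ for $0\le i<j$. The links below level $j$ are thus not clipped there, and they sum to $\psi\circ u^k_{j-1}$. The remaining links contribute at most $6\epsilon_j$ in absolute value. The error is therefore at most $8\epsilon_j$. If no level marks round $k$, it is at most $\epsilon_I$. By the Cauchy--Schwarz inequality, the total losses differ by at most
\[
\sum_{j=1}^I8\epsilon_j\cdot\frac{2M}{\epsilon_j}\sqrt G+\epsilon_I\sqrt{nG}\le(16MI+1)\sqrt G .
\]
This proves (b).

The outputs lie in a sum of $I$ convex hulls of clipped differences $\psi\circ u-\psi\circ u'$, with $u,u'\in\cG\cup\{0\}$. By (F1), the union of this class with $\pm\psi\circ\cF$ satisfies (a) with constant $(8I+2)M$. \qed

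\subsection{Proofs of Propositions \ref{prop:rkhs} and \ref{prop:barron}}

In each model the unit ball is convex and, by weak compactness, closed under pointwise convergence. It therefore contains every mixture of its members. For $V:\bS\to[0,2]$,
\[
\cT_hV(\cdot,a)=\frac{r_h(\cdot,a)}H+\int V(x')\,\mathsf p_h(\cdot,a,x')\,\rho_{h,a}(\rmd x').
\]
Hence $\cT_hV\in\cF$, and $\epsilon_f=0$. Since $\mathsf p_h$ integrates to one, we also have $\sqrt{K_x}K_\bP\ge1$ and $B_\bP\ge1$. The scaling factors used below are thus at least one.

For the kernel model, apply Lemma \ref{lem:learn}(i) to $\phi(x)=k(x,\cdot)/\sqrt{K_x}$. Scale by $\sqrt{K_x}(K_r/H+2K_\bP)$, and then apply (ii).

For the Barron model, apply (i) to $\phi(x)=x$, and then (iv) to $\psi=\cK_1$, which equals $\sigma$ on $[-1,1]$. This shows that the functions $\pm\sigma(\omega\cdot x)$ with $\|\omega\|\le1$ form a $C\ln^{3/2}(3n)$-learnable class. Their closed convex hull contains the Barron unit ball. Scale by $B_r/H+2B_\bP$ and apply (ii). \qed

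\section{Sample Complexity Lower Bounds in RKHS and Barron Space}

We now show that all three rates are optimal among bounds that do not depend on the dimension. One family of MDPs serves for both models. The parameter $A_0$ is the number of actions that the data cover at each state.

\begin{thm}\label{thm:lower}
Let $H\ge3$, $|\bA|\ge2$, $n\ge1$ and $p\in(1,\infty]$. Let $A_0\in\{2,|\bA|\}$ and $\kappa\ge2(6A_0)^{1/s}$. There are a dimension $d$, a finite set $\bS\subset\mathbb S^{d-1}$, distributions $\nu_h$ and a finite family of MDPs, with $\mu$ the state marginal of $\nu_1$, such that the following hold.
\begin{enumerate}[(i)]
\item Each MDP satisfies Assumption \ref{as:rkhs} for $k(x,y)=x\cdot y$, with $K_x=K_r=1$ and $K_\bP=6$. It also satisfies Assumption \ref{as:barron}, with $B_r=2$ and $B_\bP=12$.
\item Each MDP has an optimal policy $\pi^*$ with $\max_h\|\rmd\mu_h^{\pi^*}/\rmd\nu_h\|_{L^p(\nu_h)}\le\kappa$. If $A_0=|\bA|$, every policy satisfies this bound.
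\item For every algorithm that receives $2n$ records with independent steps, some MDP in the family has
\[
\EE[J(\pi^*)-J(\hat\pi)]\ge\frac{H}{800}\,\cR_p(\kappa,|\bA|/n).
\]
\end{enumerate}
\end{thm}

The case $A_0=2$ includes every $\kappa\ge24$. The case $A_0=|\bA|$, $p=2$ lies within the coverage assumption of \cite{LHE}. The condition on $\kappa$ is then mild, since covering all policies already forces $\kappa\ge|\bA|^{1/2}$.

\begin{proof}
\textbf{Parameters.} Put $u=|\bA|/n$ and
\[
(m,v)=\begin{cases}(1,\,1/H),&s\le3,\\ (1/H,\,1),&3<s\le4,\\ (\min\{1/H,\kappa u^{1/s}/2\},\,1),&s>4.\end{cases}
\]
Define
\[
\eta=(2m/\kappa)^s,\qquad\alpha=\tfrac14\min\{v,(uv/\eta)^{1/4}\},\qquad N=\lfloor\alpha^{-2}\rfloor .
\]
Then $mv\le1/H$ and $\eta\le1/(6A_0)$. In the three cases, $4Hm\alpha$ equals the minimum of $1$ and, respectively,
\[
\big(H^3(\kappa/2)^su\big)^{1/4},\qquad\big((H\kappa/2)^su\big)^{1/4},\qquad H\kappa u^{1/s}/2 .
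\]
For the last case, note that $\eta\le u$. Hence
\begin{equation}\label{eq:size}
Hm\alpha\ge\cR_p(\kappa,u)/8 .
\end{equation}

\textbf{The MDPs.} Let $\bA=\{0,\dots,|\bA|-1\}$. Take orthonormal vectors $\mathsf o,\mathsf g,\mathsf b,e_0$, and $e_{a,i}$ for $a\ne0$ and $i\in[N]$. Put
\[
x_{a,i}=(e_0+e_{a,i})/\sqrt2,\qquad\mathcal X=\{x_{a,i}\},\qquad\bS=\{\mathsf o,\mathsf g,\mathsf b\}\cup\mathcal X .
\]
The initial state is $\mathsf o$. The states $\mathsf g$ and $\mathsf b$ are absorbing. The reward is $1$ at $\mathsf g$ and $0$ elsewhere. From $\mathsf o$, the next state has law $\bar\mu=(1-m)\delta_{\mathsf o}+m\,\mathrm{Unif}(\mathcal X)$.

The family is indexed by signs $\theta_{h,a,i}$. Let $\zeta_h(x_{a,i},a)=\alpha\theta_{h,a,i}$, and let $\zeta_h$ vanish at all other pairs. For $x\in\mathcal X$, set
\[
\bP_h(\cdot|x,a)=(1-v)\bar\mu+\big(\tfrac v2+\zeta_h(x,a)\big)\delta_{\mathsf g}+\big(\tfrac v2-\zeta_h(x,a)\big)\delta_{\mathsf b}.
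\]

Take $\rho_{h,a}=(\bar\mu+\delta_{\mathsf g}+\delta_{\mathsf b})/3$. As functions of $x$, the densities are
\[
3\big(\one_{\mathsf o}+(1-v)\one_{\mathcal X}\big),\qquad3\big(\one_{\mathsf g}+\tfrac v2\one_{\mathcal X}+\zeta_h(\cdot,a)\big),\qquad3\big(\one_{\mathsf b}+\tfrac v2\one_{\mathcal X}-\zeta_h(\cdot,a)\big).
\]
All three are linear on $\bS$, since $\one_{\mathcal X}(x)=\sqrt2\,e_0\cdot x$ and $\zeta_h(x,a)=\sqrt2\,\alpha\sum_i\theta_{h,a,i}e_{a,i}\cdot x$ for $a\ne0$. As $N\alpha^2\le1$, their coefficient vectors have norm at most $3\sqrt{7/2}<6$. The reward is the linear function $\mathsf g\cdot x$. The identity $y=\sigma(y)-\sigma(-y)$ gives the Barron bounds. This proves (i).

\textbf{The data.} If $A_0=|\bA|$, call all actions covered. Otherwise the covered actions are $0$ and $a$ at $x_{a,i}$, and $0$ and $1$ elsewhere. Let $\nu_1$ be uniform on the covered pairs at $\mathsf o$. For $h\ge2$, let $\nu_h$ give mass $\eta/|\mathcal X|$ to each covered pair with state in $\mathcal X$. The remaining mass is at least $5/6$, and it is spread evenly over the other $3A_0$ covered pairs.

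Under any policy, each $x\in\mathcal X$ is visited at step $h\ge2$ with probability $m(1-mv)^{h-2}/|\mathcal X|$. Therefore
\begin{equation}\label{eq:value}
J(\pi)=J_0+\frac{m\alpha}{|\mathcal X|}\sum_{h=2}^{H-1}(H-h)(1-mv)^{h-2}\sum_{a,i}\theta_{h,a,i}\,\pi_h(a|x_{a,i}),
\end{equation}
where $J_0$ does not depend on $\pi$. In particular, some optimal policy uses only covered actions.

Consider the density ratio of any policy that uses only covered actions. On $\mathcal X\times\bA$ it is at most $m/\eta$ and has integral at most $m$. Elsewhere it is at most $6A_0$ and has integral at most $1$. The inequality $\|f\|_p\le\|f\|_1^{1/p}\|f\|_\infty^{1/s}$ bounds its $L^p$ norm by $m\eta^{-1/s}+(6A_0)^{1/s}\le\kappa$. This proves (ii).

\textbf{Testing the signs.} We use Assouad's method. Flipping one sign changes the transition at one pair and one step. Since $\alpha\le v/4$, the Kullback--Leibler divergence between the two transitions is
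\[
2\alpha\ln\frac{v/2+\alpha}{v/2-\alpha}\le\frac{16\alpha^2}v .
\]
Also $|\mathcal X|=(|\bA|-1)N\ge|\bA|/(4\alpha^2)$. The divergence between the two laws of the data is therefore at most
\[
\frac{2n\eta}{|\mathcal X|}\cdot\frac{16\alpha^2}v\le\frac{128\,\eta\alpha^4}{uv}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For independent uniform signs, it follows that
\[
\EE\big|\hat\pi_h(a|x_{a,i})-\one\{\theta_{h,a,i}=1\}\big|\ge\tfrac14 .
\]
Insert this in \eqref{eq:value}, and use $(1-mv)^{h-2}\ge1/e$ and $\sum_{h=2}^{H-1}(H-h)\ge H^2/9$. The average loss over the family is at least $H^2m\alpha/(36e)$. Now \eqref{eq:size} and $288e<800$ give (iii).
\end{proof}

\section{Conclusion and Discussion}

For the kernel and Barron models of \cite{LHE}, the dimension-free minimax error from prescribed sampling distributions is $H\cR_p(\kappa,|\bA|/n)$, up to logarithms. This answers the question raised there: the factor $|\bA|^{1/4}$ is sharp, while $\kappa H^3$ can be replaced by $\kappa^{1/2}H^{7/4}$. It also identifies the coverage that the rate $n^{-1/4}$ requires. A bounded moment of order $4/3$ for one density ratio is enough, and no lower order is.

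Three questions remain. First, Algorithm \ref{alg} optimizes over nonlinear tests and maintains very many experts. We do not know whether the same rates can be reached in polynomial time for kernels. Second, our lower bound lets the dimension grow with $n$. A fixed kernel with rapidly decaying eigenvalues may allow faster rates, with different thresholds in $p$. Third, we have not determined the optimal error when the approximation error is controlled only in $L^2(\nu_h)$.

\end{document}
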